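# Border Avoidance with Hölder Coefficients: Sharp Dimension of the Set of Necessary Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the trajectories of a system never reach the border of a domain, the outward velocity must be small somewhere near that border. We ask at how many border points this has to happen. Let the coefficients be $\alpha$-Hölder and let $\alpha<\beta<1$. We consider the border points at which the positive part of the outward velocity is $o(h^\beta)$ along some sequence of depths $h\to0$. First, for differential equations on smooth compact domains of $\mathbb R^N$, $N\ge2$, we determine the least possible Hausdorff dimension of this set. It has four regimes for normal approach and two for non-tangential approach. Second, we solve the same problem for diffusions whose noise is non-degenerate along the border. With $\theta=\frac{1-\beta}{1-\alpha}$, the answer is $\frac{\theta}{2-\theta}$ in the plane and $N-3+2\theta$ for $N\ge3$. Finally, for switched piecewise deterministic processes with finitely many modes and bounded jump intensity, the deterministic bound holds for all modes simultaneously.

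**Keywords:** Invariance; Border avoidance; Hölder coefficients; Hausdorff dimension; Brownian diffusion; PDMP

**MSC:** 34A12; 28A78; 60J60; 60H10

## 1 Introduction

Since Nagumo [15], invariance of a closed set $K$ has been described by conditions imposed at each point of its border. Such descriptions are now available for diffusions well beyond Lipschitz coefficients (e.g. [1], [2]). Invariance of the interior $\mathring K$, or *border avoidance*, is of a different nature, because it depends on how fast the outward velocity decays near $\partial K$. For Lipschitz coefficients and regular domains the two properties are equivalent [7], and controlled counterparts are given in [5] and [11]. Other non-attainment results (e.g. [14], [4], [3]) also rest on bounds that are uniform near a piece of the set to be avoided.

The work closest to ours is the necessary condition of Goreac [11, Proposition 3.6]. Write $\delta_K$ for the distance to the border and $v$ for the outward velocity. If a continuous field avoids the border, the dichotomy proved there implies
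$$\liminf_{\delta_K(x)\to0}\frac{v^+(x)}{\delta_K(x)^\beta}=0\qquad\text{for every }\beta<1.\tag{1}$$
The lower limit is taken near the whole border, so it produces a single border point. It is also shown in [11, Example 3.10], with an unbounded tangential velocity, that the condition can fail at other points.

This leaves a natural question: **at how many border points must (1) hold**, if each point is approached along its normal or within a cone? We have not found this question in the literature. It is not settled by comparison with a scalar equation. Where (1) fails, it need not fail uniformly, and the tangential motion may lead every trajectory to a very small set where it is stopped or pushed back.

We give three answers, for $\alpha$-Hölder coefficients and $\alpha<\beta<1$. Put $m=N-1\ge1$, $\theta=\frac{1-\beta}{1-\alpha}$ and $s=\theta(m-\alpha)$.

First, consider a differential equation that avoids the border of a compact $C^{2,1}$ domain. In every open piece of the border, the points at which (1) holds along the normal form a set of Hausdorff dimension at least
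$$\min\Big\{\frac{s}{1-\alpha},\ \ s+\alpha,\ \ 1+\alpha+\frac\alpha\beta(s-1),\ \ \frac\alpha\beta\,m(1+\alpha-\beta)\Big\}.$$
For approach within cones, only the first two entries remain. Both bounds are attained on every smooth compact domain (Theorems 3.1 and 3.2). In the limiting case $\beta=\alpha$, condition (1) holds along almost every normal, provided the field is tangent to the border.

Second, we treat diffusions on smooth compact domains whose noise is non-degenerate in the tangential directions. The sharp bound becomes $\frac\theta{2-\theta}$ for $m=1$ and $m-2+2\theta$ for $m\ge2$, for both kinds of approach (Theorems 4.1 and 4.2).

Third, for switched processes with finitely many modes and bounded jump intensity, the deterministic bound holds for the set of points at which all modes satisfy (1) (Theorem 5.1).

Each lower bound is also a criterion for reaching the border. It suffices that $v\ge c(y)h^\beta$ at all depths $h<h(y)$ on the normal at $y$, for every $y$ outside a set of dimension below the threshold. Nothing is required of the positive numbers $c(y)$ and $h(y)$.

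The paper is organized as follows. Section 2 fixes the notation and recalls the results we quote. Sections 3, 4 and 5 state and discuss the theorems for differential equations, diffusions and switched processes respectively. Section 6 contains the proofs.

## 2 Preliminaries

### 2.1 Notation, Definitions

Throughout, $N\ge2$, $m=N-1$, $0<\alpha<1$, and $K\subset\mathbb R^N$ is a compact domain of class $C^{2,1}$. *Smooth* means $C^\infty$. We write $\nu$ for the outward unit normal, $\delta_K$ for the oriented distance to $\partial K$ (positive inside), $\dim$ for Hausdorff dimension, and $|\cdot|$ for the Euclidean norm or Lebesgue measure.

We consider
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{2}$$
where $b$ and $\sigma$ are bounded and $\alpha$-Hölder on $\mathbb R^N$. The case $\sigma=0$ is included. Weak solutions exist for every initial law, and uniqueness is not assumed. If $\mathcal L$ is the generator, the *outward velocity* near $\partial K$ is the $\alpha$-Hölder function
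$$v:=-\mathcal L\delta_K.$$
For $\sigma=0$, its positive part $v^+$ is the function $b^+$ of [11].

**Definition 2.1.** The system *avoids the border* if every weak solution with $X_0\in\mathring K$ satisfies, almost surely, $X_t\in\mathring K$ for all $t\ge0$.

**Definition 2.2.** For $\alpha\le\beta<1$, the *sets of necessary regularity* are
$$G_\beta:=\Big\{y\in\partial K:\ \liminf_{h\downarrow0}\frac{v^+(y-h\nu(y))}{h^\beta}=0\Big\},\qquad
G^\angle_\beta:=\Big\{y\in\partial K:\ \liminf_{\substack{x\to y\\|x-y|<2\delta_K(x)}}\frac{v^+(x)}{\delta_K(x)^\beta}=0\Big\}.$$

Clearly $G_\beta\subset G_\beta^\angle$. For $\alpha<\beta<1$ and $\kappa\ge1$ we set
$$\theta:=\frac{1-\beta}{1-\alpha},\qquad s:=\theta(m-\alpha)=1-\beta+(m-1)\theta,$$
$$d_\kappa:=\min\Big\{\frac s{1-\alpha},\ \ s+\alpha,\ \ 1+\alpha+\frac{s-1}\kappa,\ \ \frac{m(1+\alpha-\beta)}\kappa\Big\}.\tag{3}$$
Only $\kappa=\beta/\alpha$ and $\kappa=1$ will occur. Since $m(1+\alpha-\beta)-(s+\alpha)=(m-1)\alpha(1-\theta)\ge0$, we have $d_1=\min\{\frac s{1-\alpha},s+\alpha\}$.

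### 2.2 Some Tools

There is $h_0\in(0,1)$ such that $(y,h)\mapsto y-h\nu(y)$ is a $C^{1,1}$ diffeomorphism from $\partial K\times[0,h_0]$ onto the collar $\{0\le\delta_K\le h_0\}$. On the collar, $\delta_K=h$ is of class $C^{2,1}$ (cf. [8], [7]). These *normal coordinates* preserve $\alpha$-Hölder continuity of vector fields, and they are smooth when $K$ is.

Dyadic cubes are taken half-open. We use Falconer's theorem on sets with large intersection ([9]; see also [6]).

**Proposition 2.3.** Let $0<d\le m$. Let $\mathcal G^d$ be the class of $G_\delta$ sets $F\subset\mathbb R^m$ with the following property: for every $q\in(0,d)$, every dyadic cube $I$ and every cover of $F\cap I$ by dyadic cubes of sides $\rho_i$, one has $\sum\rho_i^q\ge\operatorname{side}(I)^q$. Then $\mathcal G^d$ is closed under countable intersections.

We also use the Gaussian bounds for Brownian motion on a compact connected smooth $m$-manifold (cf. [13]). For $0<t\le1$, its transition density satisfies
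$$c\,t^{-m/2}e^{-C\operatorname{dist}(y,y')^2/t}\le p_t(y,y')\le C\,t^{-m/2}e^{-c\operatorname{dist}(y,y')^2/t}.\tag{4}$$

## 3 On the Size of the Set of Necessary Regularity

In this section $\sigma=0$.

### 3.1 A Dimension Bound and Its Optimality

**Theorem 3.1.** Assume that the bounded $\alpha$-Hölder field $b$ avoids the border of $K$.

i. For every $\beta\in(\alpha,1)$ and every non-empty open $V\subset\partial K$,
$$\dim(G_\beta\cap V)\ge d_{\beta/\alpha},\qquad \dim(G^\angle_\beta\cap V)\ge d_1.$$

ii. If $v=0$ on $\partial K$, then $G_\alpha$ has full surface measure.

**Theorem 3.2.** Let $K$ be smooth and $0<\alpha<\beta<1$. There is a bounded $\alpha$-Hölder field, smooth in $\mathring K$ and tangent to $\partial K$, which avoids the border and satisfies $\dim G_\beta=d_{\beta/\alpha}$. There is also such a field with $\dim G_\beta^\angle=d_1$.

The proofs are given in Section 6. The exponents can be understood as follows.

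A trajectory descending at speed $h^\beta$ stays at depth about $\varepsilon$ for a time $\varepsilon^{1-\beta}$. During this time, an $\alpha$-Hölder flow along the border can gather trajectories lying $\varepsilon^\theta$ apart. About $\varepsilon^{-s}$ traps therefore suffice to catch them all. A trap of width $\rho\in[\varepsilon^{\beta/\alpha},\varepsilon]$ pushes back at speed at most $\rho^\alpha$, so it needs length $\varepsilon\rho^{-\alpha}$. The first three entries of (3) come from the efficient ways of choosing and covering such traps. The fourth corresponds to a border made of equilibria.

### 3.2 Some Comments

**Remark 3.3.**

i. No entry of $d_{\beta/\alpha}$ is redundant. For $(\alpha,\beta)=(0.9,0.95)$ and $m=1,2,3$, the strict minimum is the first, second and third entry respectively. For $(\alpha,\beta)=(\frac14,\frac12)$ and $m=1$, it is the fourth.

ii. The set $G_\beta$ is dense. Hence (1) holds at *every* border point if the approach is unrestricted. In particular, the behavior in [11, Example 3.10], where $v$ is of order $\delta_K^{1/2}$ in a full neighborhood of a border point, cannot occur for a Hölder field.

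iii. The restriction $\beta<1$ is needed. A field with $v=\delta_K\ln(1/\delta_K)$ avoids the border, although $v/\delta_K\to\infty$ everywhere (compare [11, Example 3.9]).

iv. The proof of Theorem 3.1.i is local. It only uses that no solution issued from $\mathring K$ first meets the border at a point of $V$.

## 4 Border Avoidance for Diffusions

We now assume that the noise moves the state in every direction along the border:
$$\sigma^*(y)e\ne0\quad\text{for all }y\in\partial K\text{ and all non-zero }e\text{ tangent to }\partial K\text{ at }y.\tag{5}$$
No assumption is made on the normal component of the noise. Put
$$d_W:=\frac\theta{2-\theta}\quad\text{if }m=1,\qquad d_W:=m-2+2\theta\quad\text{if }m\ge2.$$

**Theorem 4.1.** Let $K$ be smooth, let $b,\sigma$ be bounded and $\alpha$-Hölder, and assume (5). Suppose that (2) avoids the border.

i. For every $\beta\in(\alpha,1)$ and every non-empty open $V\subset\partial K$, one has $\dim(G_\beta\cap V)\ge d_W$.

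ii. If $v=0$ on $\partial K$, then $G_\alpha$ has full surface measure.

**Theorem 4.2.** Let $K$ be smooth and $0<\alpha<\beta<1$. There are bounded $\alpha$-Hölder coefficients, smooth in $\mathring K$ and satisfying (5), such that $v=0$ on $\partial K$, the system avoids the border, and $\dim G_\beta=\dim G_\beta^\angle=d_W$.

For the lower bound we use the test function $(h+H)^{1-\beta}$, where $H$ is a sum of bumps placed over the traps. Its generator is negative up to an error that is controlled in $L^p$. For optimality, Brownian motion finds the traps without any help from the drift.

**Remark 4.3.** Tangential noise can move the threshold in either direction. In the plane $d_W<\theta=d_1$, so noise allows a smaller set $G^\angle_\beta$. For $N\ge4$ one has $d_W>N-3$, whereas $d_1\to0$ as $\beta\to1$. We do not treat non-zero noise that violates (5).

## 5 An Application to Switched Models

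Let $(\Gamma,X)$ be a piecewise deterministic switched process as in [11, Section 5], without control. The mode $\Gamma$ takes finitely many values and jumps with bounded intensity. In mode $\gamma$, the continuous component follows $\dot X=b_\gamma(X)$. Each $b_\gamma$ is bounded, $\alpha$-Hölder, and locally Lipschitz in $\mathring K$, so the process is well defined until it meets the border. Let $G_\beta(\gamma)$ be the set associated with $b_\gamma$.

**Theorem 5.1.** Let $\alpha<\beta<1$ and let $V\subset\partial K$ be open and non-empty. Assume that, from every initial mode and every $x\in\mathring K$, the probability that $X$ first meets the border in $V$ is zero. Then
$$\dim\Big(V\cap\bigcap_\gamma G_\beta(\gamma)\Big)\ge d_{\beta/\alpha}.$$

Taking identical modes in Theorem 3.2 shows that this is optimal.

In the planar model of bacteriophage $\lambda$ discussed in [11], $K$ is an annulus whose inner circle triggers lysis, and the Lipschitz coefficients used there never reach this circle. Suppose that they are replaced by $\alpha$-Hölder coefficients as above. Consider an arc of the inner circle, and discard from it a set of dimension less than $\min\{\theta,\frac\alpha\beta(1+\alpha-\beta)\}$. If at each remaining point $y$ *some* mode has outward velocity at least $c(y)h^\beta$ at small depths, then lysis has positive probability from some lysogenic state. The mode may depend arbitrarily on $y$.

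## 6 Proofs of the Results

### 6.1 Reduction to a Covering Property

Let $Q=[0,1)^m$ and $0<d\le m$. Call a compact set $E\subset\bar Q$ *$d$-thin* if the following holds. Whenever $0<q<d$ and $(Q_i)$ are dyadic subcubes of $Q$, of sides $\rho_i$, with
$$Q\setminus E\subset\bigcup_iQ_i,\qquad\sum_i\rho_i^q<\infty,\tag{6}$$
the cubes $Q_i$ cover almost all of $Q$.

**Lemma 6.1.** If $E_1,E_2,\dots$ are $d$-thin, then $\dim\big(Q\setminus\bigcup_nE_n\big)\ge d$.

*Proof.* Let $I$ be a dyadic cube, and cover $I\setminus E_n$ by dyadic cubes with $\sum\rho_i^q<\infty$, where $q<d$. Intersect them with $Q$ and add a finite dyadic partition of $Q\setminus I$. This gives a family satisfying (6), so the original cubes cover almost all of $I\cap Q$. As $E_n\setminus Q$ is null, they cover almost all of $I$. Hence
$$\sum\rho_i^q\ge\Big(\sum\rho_i^m\Big)^{q/m}\ge\operatorname{side}(I)^q.$$
Thus $\mathbb R^m\setminus E_n\in\mathcal G^d$. By Proposition 2.3, the intersection of these sets belongs to $\mathcal G^d$. The defining inequality with $I=Q$ gives the claim. ∎

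If $v(y)<0$ at some $y\in V$, then $G_\beta$ contains a neighborhood of $y$ and the dimension bounds are trivial. We may therefore assume $v\ge0$ on $V$.

Choose a chart $Y$ from a neighborhood of $\bar Q$ into $V$, and use the coordinates $(\xi,h)\mapsto Y(\xi)-h\nu(Y(\xi))$. For $n\ge1/h_0$ let
$$E_n:=\{\xi\in\bar Q:\ v(\xi,h)\ge h^\beta/n\text{ for }0<h\le1/n\}.$$
Define $E_n^\angle$ by requiring $v(x)\ge\delta_K(x)^\beta/n$ whenever $|x-Y(\xi)|<2\delta_K(x)\le2/n$. These sets are compact. Their unions over $n$ are the complements in $\bar Q$ of $Y^{-1}(G_\beta)$ and $Y^{-1}(G^\angle_\beta)$ respectively. By Lemma 6.1, the dimension bounds follow once these sets are shown to be thin.

Fix a non-empty $E=E_n$ and set $\kappa=\beta/\alpha$, or fix a non-empty $E=E_n^\angle$ and set $\kappa=1$. Let $D(\xi):=\operatorname{dist}(\xi,E)$. There are $c\in(0,h_0)$ and $C$ such that, on $\bar Q\times[0,c]$,
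$$v(\xi,h)\ge ch^\beta\ \text{ if }D(\xi)\le ch^\kappa,\qquad\quad v(\xi,h)\ge-C\min\{D(\xi),h\}^\alpha\ \text{ always}.\tag{7}$$
For $E_n$, the first inequality follows from $v\ge h^\beta/n-CD^\alpha$. For $E^\angle_n$, the point $(\xi,h)$ lies in the cone of a nearest point of $E$. The second inequality follows from Hölder continuity, because $v\ge0$ both over $E$ and at $h=0$. In the proofs of the lower bounds, constants may depend on $E$.

### 6.2 Proof of Theorem 3.1

In these coordinates the *time-reversed* equation reads
$$\dot\xi=a(\xi,h),\qquad\dot h=v(\xi,h),\tag{8}$$
with $a$ of class $\alpha$-Hölder. For assertion i, we choose the chart and $c$ so small that one of two cases holds.

* **(S)** $a(\cdot,0)\equiv0$ on $\bar Q$.
* **(M)** Some component of $a$, say $a_1$, does not vanish on $\bar Q\times[0,c]$.

In case (M) we divide (8) by $|a_1|$. This is a bi-Lipschitz change of time, and it preserves Hölder continuity and (7), with other constants. The sign of $a_1$ plays no role, so we take $a_1\equiv1$ and write $\xi=(\tau,z)\in\mathbb R\times\mathbb R^{m-1}$.

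Let $a^0$ be the extension of $a(\cdot,0)$ to $\mathbb R^m$ obtained by composing with the projection onto $\bar Q$.

**Step 1. Every point is blocked at infinitely many scales.** This step uses neither (S) nor (M), and it allows $\beta=\alpha$. Let $\varepsilon\le c/2$ be a power of $2$. Since $\kappa\alpha\le\beta$, (7) yields a constant $C_0$ such that
$$v(\xi,h)\ge\frac c2\varepsilon^\beta-F_\varepsilon(\xi)\quad\text{for }\frac\varepsilon2\le h\le2\varepsilon,\qquad
F_\varepsilon:=C_0\min\{D,\varepsilon\}^\alpha\,\mathbb 1_{\{D>c(\varepsilon/2)^\kappa\}}.\tag{9}$$

Fix $C_1$ larger than $\frac4{c(1-2^{\beta-1})}$ and than twice the Hölder constant of $a$. An *$\varepsilon$-path from $y$* is a Lipschitz curve $\gamma:[0,T]\to Q$ with
$$\gamma(0)=y,\qquad T\le C_1\varepsilon^{1-\beta},\qquad|\dot\gamma-a^0(\gamma)|\le C_1\varepsilon^\alpha.$$
In case (M) we also require $\dot\gamma_1=1$. We call $y$ *$\varepsilon$-blocked* if some $\varepsilon$-path from $y$ satisfies $\int_0^TF_\varepsilon(\gamma)\,dt>\varepsilon/4$.

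*We claim that every $y\in(0,1)^m$ is $\varepsilon$-blocked for infinitely many $\varepsilon$.*

Suppose that $y$ is not blocked for any $\varepsilon\le\bar\varepsilon$. Decrease $\bar\varepsilon$ so that $C_1\bar\varepsilon^{1-\beta}\sup|a|<\operatorname{dist}(y,\partial Q)$. Take a solution of (8) from $(y,\varepsilon_*)$, with $\varepsilon_*\le\bar\varepsilon$ dyadic, and let $T_\varepsilon$ be the first time at which $h=\varepsilon$. We show by induction on $\varepsilon\in[\varepsilon_*,\bar\varepsilon]$ that
$$T_{2\varepsilon}-T_\varepsilon\le\frac4c\varepsilon^{1-\beta}.$$

Stop the solution when, after $T_\varepsilon$, the depth reaches $\varepsilon/2$ or $2\varepsilon$, and at the latest at time $T_\varepsilon+\frac4c\varepsilon^{1-\beta}$. By the induction hypothesis and the choice of $C_1$, the component $\xi$ is an $\varepsilon$-path from $y$ up to that time. After $T_\varepsilon$, (9) therefore gives
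$$h(t)\ge\frac34\varepsilon+\frac c2\varepsilon^\beta(t-T_\varepsilon).$$
So the solution is stopped at depth $2\varepsilon$, which completes the induction.

These solutions reach depth $2\bar\varepsilon$ within time $C_1\bar\varepsilon^{1-\beta}$. Letting $\varepsilon_*\to0$, the Arzelà–Ascoli theorem gives a solution of (8) from $(y,0)$ to depth $2\bar\varepsilon$. Reversed in time, it starts in $\mathring K$ and first meets the border in $V$. This contradiction proves the claim.

**Step 2. Preparing the cover.** Let $\beta>\alpha$, and let $(Q_i)$ satisfy (6) with $q<d_\kappa$. Replace this family by the maximal dyadic subcubes of $Q$ contained in its union. The union is unchanged, and $\sum\rho_i^q$ does not increase because $q\le m$.

If the new family is $\{Q\}$, there is nothing to prove. Otherwise the parent of each $Q_i$ meets $E$, so $D\le2\sqrt m\,\rho_i$ on $Q_i$. Hence, for some $c_1>0$,
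$$F_\varepsilon\le C\sum_{i:\ \rho_i\ge c_1\varepsilon^\kappa}\min\{\rho_i,\varepsilon\}^\alpha\,\mathbb 1_{Q_i}\quad\text{on }Q.\tag{10}$$

Put $U:=(0,1)^m\setminus\bigcup_i\bar Q_i$. We will show that almost every $y\in U$ is blocked at only finitely many scales. Step 1 then gives $|U|=0$. Thus $E$ is $d_\kappa$-thin, which proves assertion i.

**Step 3. Case (S).** An $\varepsilon$-path has length at most $C\varepsilon^{1+\alpha-\beta}$. If $y$ is $\varepsilon$-blocked, (10) provides an index $i$ with
$$\operatorname{dist}(y,Q_i)\le C\varepsilon^{1+\alpha-\beta}\le C'\rho_i^{(1+\alpha-\beta)/\kappa}.$$
The neighborhoods of the cubes $Q_i$ defined by the last bound have summable measures, since $m(1+\alpha-\beta)/\kappa>q$. Almost every $y\in U$ lies in only finitely many of them, and it is at positive distance from the corresponding cubes. Such a point is not blocked for small $\varepsilon$.

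**Step 4. Case (M).** Put $r=\varepsilon^{1-\beta}$ and $R=\varepsilon^\theta$, so that $\varepsilon\le R$ and $R^{1-\alpha}=r$. Both $\varepsilon$-paths and exact trajectories of $a^0$ are graphs $\tau\mapsto z(\tau)$. For two such graphs,
$$|z'-\tilde z'|\le C(R+|z-\tilde z|)^\alpha,$$
so $(R+|z-\tilde z|)^{1-\alpha}$ is $C$-Lipschitz. Consequently,
$$|z(\tau)-\tilde z(\tau)|\le C'\big(R+|z(\tau_0)-\tilde z(\tau_0)|\big)\qquad\text{whenever }|\tau-\tau_0|\le Cr.\tag{11}$$

*Large cubes.* If an $\varepsilon$-path from $y$ meets a cube with $\rho_i>r$, then $\operatorname{dist}(y,Q_i)\le Cr\le C\rho_i$. Since $\sum\rho_i^m<\infty$, the argument of Step 3 shows that, for almost every $y\in U$, this happens for only finitely many $\varepsilon$.

*Small cubes.* Let $\mathcal I_\varepsilon:=\{i:\ c_1\varepsilon^\kappa\le\rho_i\le r\}$. Choose an exact trajectory $z_i$ through the center of $Q_i$, and let $\tau_i$ be the first coordinate of that center. By (11), if $i\in\mathcal I_\varepsilon$ and an $\varepsilon$-path from $y$ meets $Q_i$, then $y$ belongs to the tube
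$$\mathcal T_{i,\varepsilon}:=\{|\tau-\tau_i|\le Cr,\ |z-z_i(\tau)|\le C(R+\rho_i)\}.$$
A path spends time at most $\rho_i$ in $Q_i$. Hence, if $y$ is $\varepsilon$-blocked by a path that meets no large cube, (10) gives a constant $c_2>0$ with
$$\Xi_\varepsilon(y):=\sum_{i\in\mathcal I_\varepsilon}\min\Big\{1,\frac{\rho_i\min\{\rho_i,\varepsilon\}^\alpha}\varepsilon\Big\}\mathbb 1_{\mathcal T_{i,\varepsilon}}(y)\ge c_2.\tag{12}$$

We claim that, for $c_1\varepsilon^\kappa\le\rho\le r$,
$$r\max\{R,\rho\}^{m-1}\min\Big\{1,\frac{\rho\min\{\rho,\varepsilon\}^\alpha}\varepsilon\Big\}\le C\rho^{d_\kappa}.\tag{13}$$
The left side is non-decreasing in $\rho$, so it is enough to treat $\rho\ge\varepsilon^\kappa$. Write $\varepsilon=\rho^x$ with $\frac1\kappa\le x\le\frac1{1-\beta}$. The left side equals $\rho^{e(x)}$, where
$$e(x)=(1-\beta)x+(m-1)\min\{\theta x,1\}+\big(1+\alpha\max\{1,x\}-x\big)^+.$$
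This function is affine on $[\frac1\kappa,1]$, concave on $[1,\frac1{1-\alpha}]$, and increasing afterwards. Its minimum is therefore one of
$$e(\tfrac1\kappa)=1+\alpha+\frac{s-1}\kappa,\qquad e(1)=s+\alpha,\qquad e(\tfrac1{1-\alpha})=\min\Big\{\frac s{1-\alpha},\ \theta+m-1\Big\}.$$
For $m=1$ we have $\theta=\frac s{1-\alpha}$. For $m\ge2$ we have $\theta+m-1-(s+\alpha)=(1-\theta)(m-1-\alpha)>0$. This proves (13).

Each index $i$ belongs to $\mathcal I_\varepsilon$ for at most $C(1+|\ln\rho_i|)$ dyadic scales. Hence
$$\sum_\varepsilon\int\Xi_\varepsilon\le C\sum_i\rho_i^{d_\kappa}(1+|\ln\rho_i|)<\infty.$$
For almost every $y$, (12) thus holds only finitely often. Assertion i is proved.

**Step 5. The case $\beta=\alpha$.** Now $\kappa=1$ and $R=\varepsilon$, and (7) holds in every chart because $v=0$ on $\partial K$.

First let $y\in E\cap(0,1)^m$ satisfy $a^0(y)=0$, in an arbitrary chart. Along an $\varepsilon$-path from $y$, the function $(\varepsilon+|\gamma-y|)^{1-\alpha}$ is $C$-Lipschitz, so $|\gamma-y|\le C\varepsilon$. By Step 1, for arbitrarily small $\varepsilon$ there is a point within $C\varepsilon$ of $y$ at which $D>c\varepsilon/2$. Hence $y$ is not a density point of $E$, and such points $y$ form a null set.

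The part of the border where $b\neq0$ is covered by countably many charts of type (M). It remains to show that $|E|=0$ in such a chart. For $y=(\tau_y,\cdot)\in E\cap(0,1)^m$, choose an exact trajectory $z_y$ through $y$ and set
$$\mathcal T(y,\varepsilon):=\{|\tau-\tau_y|\le C_1\varepsilon^{1-\alpha},\ |z-z_y(\tau)|\le C_2\varepsilon\}.$$
A blocking path spends time at least $\varepsilon^{1-\alpha}/(4C_0)$ in $\{D>c\varepsilon/2\}$. If $C_2$ is large, (11) and Fubini's theorem give $|\mathcal T(y,\varepsilon)|\le C|\mathcal T(y,\varepsilon)\setminus E|$ at every blocked scale.

We now use Vitali's selection argument, as is customary for balls adapted to vector fields [16]. Given $\eta>0$, choose for each $y$ a blocked scale at most $\eta$. Select a maximal disjoint family of the resulting tubes, proceeding from larger scales to smaller ones. Every tube meets a selected tube of at least its own scale. By (11), its base point lies in a fixed enlargement of that selected tube. Therefore
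$$|E|\le C\sum_{\text{selected}}|\mathcal T\setminus E|\le C\,\big|\{0<D\le C\eta^{1-\alpha}\}\big|.$$
The right side tends to $0$ with $\eta$. ∎

### 6.3 Proof of Theorem 3.2

**A common scheme.** Identify the collar with $\partial K\times[0,h_0]$, so that now $\xi\in\partial K$. We prescribe the coefficients on the collar and multiply them by a smooth cutoff that equals $1$ for $h\le\varepsilon_0:=h_0/2$ and vanishes near $h_0$. We extend them by zero inside $K$ and as bounded Hölder functions outside. The outward velocity will be
$$v(\xi,h)=w(\xi)h^\beta-\sum_{j\ge1}\psi_j(\xi,h).\tag{14}$$
Here $0\le w\le1$ is smooth with finitely many zeros. Each $\psi_j\ge0$ is smooth and supported in the layer $\varepsilon_j\le h\le4\varepsilon_j$, and $\varepsilon_j\le\varepsilon_{j-1}/8$.

At step $j$ the scale $\varepsilon=\varepsilon_j$ is chosen last. Constants may depend on all earlier choices, but not on $\varepsilon$. We use two observations.

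*(a) Regularity.* A function bounded by $M$, with derivative bounded by $M/l$ for some $l\le1$, has $\alpha$-Hölder norm at most $CMl^{-\alpha}$. If the norms of the terms added at step $j$ tend to $0$ with $\varepsilon$, we make them smaller than $2^{-j}$. The final coefficients are then $\alpha$-Hölder.

*(b) Dimension.* Let $\Pi_j\subset\partial K$ be the projection of $\operatorname{supp}\psi_j$. By (14),
$$G_\beta\subset\{w=0\}\cup\limsup_j\Pi_j.$$
Suppose that $\Pi_j$ is covered by $Cl^{-d'}$ balls of radius $Cl$, where $d'<d+1/j$ and $l\to0$ as $\varepsilon\to0$. For small $\varepsilon$, the $(d+1/j)$-th powers of the radii have sum at most $2^{-j}$. Hence $\dim G_\beta\le d$. For $G^\angle_\beta$, replace $\Pi_j$ by its $12\varepsilon_j$-neighborhood. The same conclusion then holds provided $l\ge\varepsilon$.

The next lemma gathers trajectories near a lattice. It uses $n+1$ shifted grids in $\mathbb R^n$, a familiar device from dimension theory (cf. [17]).

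**Lemma 6.2.** Let $n\ge0$ and $P,R,\rho\in(0,1)$, and put $\Lambda=\ln\frac{n+1}\rho$. For $0\le k\le n$ let
$$J_k:=\frac P{n+1}\Big[k+\frac13,k+\frac23\Big],\qquad L_k:=R\Big(\mathbb Z^n+\frac k{n+1}(1,\dots,1)\Big)+[-\rho,\rho]^n.$$
There is a smooth $g:\mathbb R\times\mathbb R^n\to\mathbb R^n$, $P$-periodic in $\tau$, with the following properties.

i. $g$ vanishes for $\tau\in\bigcup_kJ_k$ and for $\tau$ near $P\mathbb Z$.

ii. $|g|\le C_n\Lambda R/P$ and $|\nabla g|\le C_n\Lambda R/(P\min\{P,R\})$.

iii. For every solution of $z'=g(\tau,z)$ on $[0,P]$, there is $k$ such that $z(\tau)\in L_k$ for all $\tau\in J_k$.

*Proof.* The case $n=0$ is trivial. Fix $\varphi\in C_c^\infty(0,1)$ equal to $1$ on $[\frac13,\frac23]$. Let $\varphi_k(\tau)=\Lambda\varphi(\frac{n+1}P\tau-k)$ on $[0,P]$, extended periodically, and set
$$g_i(\tau,z)=-\frac R{2\pi}\sum_k\varphi_k'(\tau)\sin2\pi\Big(\frac{z_i}R-\frac k{n+1}\Big).$$
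Properties i and ii are immediate.

On the $k$-th interval $\frac P{n+1}[k,k+1]$, the quantity $u_i=\pi(\frac{z_i}R-\frac k{n+1})$ solves $u_i'=-\varphi_k'\sin u_i\cos u_i$. Either $\cos u_i\equiv0$, or $e^{\varphi_k}\tan u_i$ is constant. Thus $z$ returns to $z(0)$ at the end of each interval.

Each number $z_i(0)/R$ is at distance less than $\frac1{2(n+1)}$ from $\frac k{n+1}+\frac12+\mathbb Z$ for at most one $k$. There are $n$ coordinates and $n+1$ values of $k$, so for some $k$ this happens for no coordinate. For that $k$, all $|\tan u_i|$ are at most $n+1$ at the start of the interval, hence at most $\rho$ on $J_k$. This gives iii. ∎

From now on, $\chi\in C_c^\infty(1,4)$ satisfies $0\le\chi\le1$ and $\chi=1$ on $[2,3]$.

**Construction 1: the first three entries of (3).** Let $a_0$ be a smooth tangent field on $\partial K$ with $|a_0|\le1$ and finite zero set $Z$, for instance a multiple of the gradient of a Morse function. Put $w=|a_0|^2$.

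Each point outside $Z$ has neighborhoods $V\Subset V'$ such that $V'$ is relatively compact in a chart of $\partial K\setminus Z$ in which every vector within $|a_0|/2$ of $a_0$ has positive first component. Choose a sequence $(V_j,V_j')$ of such pairs so that the $V_j$ cover $\partial K\setminus Z$ and each pair occurs infinitely often. Let $\zeta_j\in C_c^\infty(V_j')$ satisfy $0\le\zeta_j\le1$ and $\zeta_j=1$ on $V_j$.

Suppose that a smooth field $a_{j-1}$ with $|a_{j-1}-a_0|\le|a_0|/2$ has been constructed. Near $\overline{V_j'}$ there are smooth coordinates $(\tau,z)$ in which $a_{j-1}=\partial_\tau$. To obtain them, glue $a_{j-1}$ in the chart to the first basis vector outside a compact neighborhood of $\overline{V_j'}$, and flow out from the hyperplane $\{\xi_1=0\}$.

Choose $\alpha'\in(\alpha,\beta)$, and let $\theta',s'$ be the corresponding values of $\theta,s$. Set
$$P=\frac{\varepsilon^{1-\beta}}7,\qquad R=\varepsilon^{\theta'},\qquad\rho\in\{\varepsilon,\ \varepsilon^{\beta/\alpha'}\},\qquad\ell=\frac{\varepsilon\rho^{-\alpha'}}{21m}.$$
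Apply Lemma 6.2 with $n=m-1$. Since $\ell\le P/(3m)$, there are intervals $I_k\subset J_k$ of length $\ell$. Let
$$S:=\bigcup_k(I_k+P\mathbb Z)\times L_k.$$
Take a smooth $H$ with values in $[0,1]$, equal to $1$ on $S$, supported within distance $\rho$ of $S$, and with $|\nabla H|\le C/\rho$. Define
$$a_j:=a_{j-1}+\zeta_j\,g\cdot\partial_z,\qquad\psi_j:=42m\,\rho^{\alpha'}\chi(h/\varepsilon)\,\zeta_jH.$$
Let $\chi_0$ be smooth with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. The system, now in forward time, is
$$\dot\xi=a(\xi,h):=a_0+\sum_{j\ge1}\chi_0(h/\varepsilon_{j-1})(a_j-a_{j-1}),\qquad\dot h=-v(\xi,h).$$
It is smooth for $h>0$, and $a=a_j$ on the $j$-th layer.

*Regularity.* We have $7P=R^{1-\alpha'}$ and $\rho\le\varepsilon$. By (a), the two terms added at step $j$ have Hölder norms at most $C\Lambda R^{\alpha'-\alpha}$ and $C\rho^{\alpha'-\alpha}$. Both tend to $0$. For small $\varepsilon$ we also have $|a_j-a_{j-1}|\le2^{-j-1}|a_0|$, so the induction continues.

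*Border avoidance.* Suppose that a solution first reaches the border at a point $y$, at a finite time. Since $|a|\le C\operatorname{dist}(\xi,Z)$, Gronwall's inequality shows that $y\in Z$ would force $\xi\equiv y$ shortly before that time. But $v(y,\cdot)=0$ for $y\in Z$, so $h$ would be constant. Hence $y\notin Z$.

For a suitable large $j$, the solution therefore passes from depth $3\varepsilon$ to depth $2\varepsilon$ while staying in $V_j\times[2\varepsilon,3\varepsilon]$, where $\varepsilon=\varepsilon_j$. As $\dot h\ge-3\varepsilon^\beta$ there, this takes time at least $\varepsilon^{1-\beta}/3>2P$. So $\tau$ runs through a complete period. By Lemma 6.2, the solution stays in $S$ during a time interval of length $\ell$. During this interval $h$ increases by at least
$$42m\rho^{\alpha'}\ell-3\varepsilon^\beta P=2\varepsilon-\tfrac37\varepsilon>\varepsilon.$$
This is impossible within $[2\varepsilon,3\varepsilon]$.

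*Dimension.* The set $\Pi_j$ is covered by $CP^{-1}R^{-(m-1)}\le C'\varepsilon^{-s'}$ boxes of length $C\ell$ and width $C\rho$, and $\rho\le C\ell$. Each box can be covered by one ball of radius $C\ell$, or by $C\ell/\rho$ balls of radius $C\rho$. In the notation of (b), this gives:

| $\rho$ | radius $l$ | exponent $d'$ |
|---|---|---|
| $\varepsilon$ | $\varepsilon^{1-\alpha'}$ | $s'/(1-\alpha')$ |
| $\varepsilon$ | $\varepsilon$ | $s'+\alpha'$ |
| $\varepsilon^{\beta/\alpha'}$ | $\varepsilon^{\beta/\alpha'}$ | $1+\alpha'+(s'-1)\alpha'/\beta$ |

Fix a row, and at step $j$ take $\alpha'$ sufficiently close to $\alpha$. By (b), $\dim G_\beta$ is at most the corresponding entry of $d_{\beta/\alpha}$. For the first two rows, the same bound holds for $\dim G^\angle_\beta$.

**Construction 2: the fourth entry.** Take $w=1$. Let $(V_j)$ run infinitely often through a finite cover of $\partial K$ by open sets that are relatively compact in charts. Let $\zeta_j$ be a cutoff supported in the corresponding chart and equal to $1$ on $V_j$. For $\alpha'\in(\alpha,\beta)$, apply Lemma 6.2 in that chart with
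$$n=m,\qquad P=\varepsilon,\qquad R=\varepsilon^{1+\alpha'-\beta},\qquad\rho=\varepsilon^{\beta/\alpha'}.$$
The clock is now the depth, $\tau=2\varepsilon-h$.

Choose smooth functions $\chi_k,H_k$ with values in $[0,1]$ as follows. The function $\chi_k$ is supported in $J_k$, equals $1$ at its midpoint, and satisfies $|\chi_k'|\le C/\varepsilon$. The function $H_k$ equals $1$ on $L_k$, is supported within distance $\rho$ of $L_k$, and satisfies $|\nabla H_k|\le C/\rho$. For $\varepsilon\le h\le2\varepsilon$, put
$$a(\xi,h):=h^\beta\zeta_j(\xi)\,g(\tau,\xi),\qquad\psi_j:=h^\beta\zeta_j(\xi)\sum_k\chi_k(\tau)H_k(\xi).$$
Set $a=0$ outside these layers, and consider $\dot\xi=a$, $\dot h=-v$. Since $\rho\le\varepsilon\le R$, the added terms have Hölder norms at most $C\Lambda\varepsilon^{\alpha'-\alpha}$ and $C\rho^{\alpha'-\alpha}$.

Here $v\ge0$. By Lemma 6.2.i, every zero of $v$ in $\{h>0\}$ is an equilibrium of the field, which is smooth there. A solution reaching the border would cross some layer $[\varepsilon_j,2\varepsilon_j]$ with $\xi\in V_j$, and it would have $v>0$ along the way. It can then be parametrized by $\tau$. As $g$ vanishes wherever $\psi_j\ne0$, it satisfies $d\xi/d\tau=g$. By Lemma 6.2.iii it passes through a point with $\chi_kH_k=1$, where $v=0$. This is a contradiction.

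Finally, $\Pi_j$ is covered by $CR^{-m}$ balls of radius $C\rho$. The exponent in (b) is $m(1+\alpha'-\beta)\alpha'/\beta$, which tends to the fourth entry as $\alpha'\downarrow\alpha$.

Choose the construction corresponding to the smallest entry of $d_{\beta/\alpha}$, respectively of $d_1$. Theorem 3.1 turns the upper bound into an equality. ∎

### 6.4 Proofs for Section 4

We need a variant of the $L^p$ perturbation estimate of Stroock and Varadhan [18, Chapter 7]. Averaging over the initial point allows any $p>1$.

**Lemma 6.3.** Let $1<p<\infty$ and $p'=\frac p{p-1}$. There is $c_p>0$ with the following property. Let $\xi$ be an Itô process in $\mathbb R^m$ whose drift has norm at most $c_p$ and whose covariance rate is within $c_p$ of the identity. If $\xi_0$ has density $g_0\in L^{p'}$, then
$$\mathbb E\int_0^\infty e^{-t}f(\xi_t)\,dt\le2\|g_0\|_{p'}\|f\|_p\qquad\text{for every Borel }f\ge0.$$

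*Proof.* Add an independent non-degenerate Gaussian vector to the whole process. The discounted occupation measure then has a density $\mu\in L^1\cap L^\infty$, and the $L^{p'}$ norm of the initial density does not increase.

For $f\in C_c^\infty$, let $u=(1-\frac12\Delta)^{-1}f$. Then $\|u\|_p\le\|f\|_p$, and the Calderón–Zygmund inequality gives $\|\nabla u\|_p+\|\nabla^2u\|_p\le C_p\|f\|_p$. Itô's formula applied to $e^{-t}u$ yields
$$\Big|\int f\mu\Big|\le\|g_0\|_{p'}\|f\|_p+C_p'c_p\|\mu\|_{p'}\|f\|_p.$$
If $C_p'c_p\le\frac12$, it follows that $\|\mu\|_{p'}\le2\|g_0\|_{p'}$. Let the Gaussian variance tend to $0$. By weak compactness in $L^{p'}$, the original occupation measure has a density with the same bound. ∎

**Proof of Theorem 4.1.** We use the setting of Section 6.1 with $E=E_n$. In the chart, $(\xi,h)$ is an Itô process with bounded coefficients, and $h$ has drift $-v$. The covariance rate $A(\xi,h)$ of $\xi$ is continuous, and by (5) it is positive definite at $h=0$.

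We show that $E$ is $d_W$-thin. Suppose that $(Q_i)$ satisfies (6) with $q<d_W$, but $|Q\setminus\bigcup_i Q_i|>0$.

**Step 1. An error function.** Define widths $\lambda_i\ge\rho_i$ and depths $\varepsilon_i$ by
$$\lambda_i=\rho_i,\quad\varepsilon_i=\rho_i^{2/(1-\alpha)}\quad(m\ge2),\qquad\qquad\lambda_i=\rho_i^{\theta/(2-\theta)},\quad\varepsilon_i=\lambda_i^{2/(1-\beta)}\quad(m=1).$$
Let $Q_i^*$ be the closed cube of side $2\lambda_i$ with the same center $x_i$ as $Q_i$. Put
$$f_i:=\varepsilon_i^{1-\beta}\lambda_i^{-2}\,\mathbb 1_{Q_i^*}+\varepsilon_i^{\alpha-\beta}\,\mathbb 1_{Q_i}.$$
Substitution shows that $f_i\ge1$ on $Q_i^*$ and that
$$\varepsilon_i^{1-\beta}\lambda_i^{m-2}=\varepsilon_i^{\alpha-\beta}\rho_i^m=\rho_i^{d_W}.$$
Hence $\sum|Q_i^*|<\infty$. Moreover $\|f_i\|_p\le C\rho_i^{d_W-m(1-1/p)}\le C\rho_i^q$ for some $p>1$.

Choose $I$ so large that
$$U:=(0,1)^m\setminus\Big(\bigcup_{i\le I}\bar Q_i\cup\bigcup_{i>I}Q_i^*\Big)$$
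has positive measure, and put $f:=\sum_{i>I}f_i\in L^p$. Since $f=0$ on $U$, Lebesgue's differentiation theorem gives a point $y\in U$ with
$$\int_{B(y,\eta)}f^p=o(\eta^m)\qquad\text{as }\eta\to0.\tag{15}$$
We take $\eta$ so small that the closed ball $\bar B(y,\eta)$ lies in $(0,1)^m$ and misses $Q_1,\dots,Q_I$.

**Step 2. A test function.** Take a smooth bump with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]^m$ and supported in $[-1,1]^m$. A sufficiently high power $\phi$ of this bump satisfies $|\nabla\phi|+|\nabla^2\phi|\le C\phi^\beta$. For $\varepsilon>0$ let
$$H(\xi):=\sum_{i>I,\ \varepsilon_i>\varepsilon}\varepsilon_i\,\phi\Big(\frac{\xi-x_i}{\lambda_i}\Big),\qquad\Phi:=(h+H)^{1-\beta}.$$
The sum is finite. We claim that
$$\mathcal L\Phi\le-(1-\beta)c+Cf(\xi)\qquad\text{on }B(y,\eta)\times[\varepsilon,c],\tag{16}$$
with $C$ independent of $\varepsilon$ and $\eta$. By concavity,
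$$\mathcal L\Phi\le(1-\beta)(h+H)^{-\beta}\big(-v+C|\nabla H|+C|\nabla^2H|\big).$$

Outside $\bigcup_{i>I}Q_i^*$, we have $\xi\in E$ and $H$ vanishes near $\xi$. There (16) follows from (7).

On $\bigcup_{i>I}Q_i^*$ we have $f\ge1$, so it suffices to prove $\mathcal L\Phi\le Cf$. Since $H$ dominates each of its terms, the derivatives of the $i$-th term contribute at most $C\varepsilon_i^{1-\beta}\lambda_i^{-2}\mathbb 1_{Q_i^*}$. The term $-v$ is non-positive if $\xi\in E$. Otherwise $\xi\in Q_i$ for some $i>I$. Then $h+H\ge\varepsilon_i$, because either $H\ge\varepsilon_i$ or $h\ge\varepsilon\ge\varepsilon_i$. By (7),
$$-v\,(h+H)^{-\beta}\le C(h+H)^{\alpha-\beta}\le C\varepsilon_i^{\alpha-\beta}.$$
This proves (16).

**Step 3. Conclusion.** By (15), and because $f\ge1$ wherever $f\neq0$, the set $\{f=0\}$ has density $1$ at $y$. Start a weak solution at depth $\eta^{3/(1-\beta)}$, with $\xi_0$ uniform on $B(y,\eta/2)\cap\{f=0\}$. The initial value of $\Phi$ is $\eta^3$. Let $T$ be the first time at which one of the following occurs:
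$$h_t=\eta^{2/(1-\beta)},\qquad|\xi_t-y|=\eta,\qquad t=\eta^2.\tag{17}$$

Consider the process $\eta^{-1}A(y,0)^{-1/2}(\xi_{\eta^2t}-y)$, continued after time $T/\eta^2$ by an independent Brownian motion. For small $\eta$ it satisfies the assumptions of Lemma 6.3, and its initial density is bounded in $L^{p'}$ uniformly in $\eta$. By (15),
$$\mathbb E\int_0^Tf(\xi_t)\,dt\le C\eta^2\Big(\eta^{-m}\int_{B(y,\eta)}f^p\Big)^{1/p}=o(\eta^2).$$

Apply Itô's formula and (16) up to the earlier of $T$ and the first time at which $h=\varepsilon$. By border avoidance, this stopping time almost surely equals $T$ once $\varepsilon$ is small enough. Letting $\varepsilon\to0$, we obtain
$$\eta^2\,\mathbb P\big(h_T=\eta^{2/(1-\beta)}\big)+(1-\beta)c\,\mathbb ET\le\eta^3+o(\eta^2).$$
Thus $\mathbb ET=o(\eta^2)$, and the first and third alternatives in (17) have probability tending to $0$. So does the second, because $\mathbb E|\xi_T-\xi_0|^2\le C\,\mathbb ET$. One of the three must occur, which is a contradiction. Assertion i now follows from Lemma 6.1.

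For assertion ii, take $\beta=\alpha$ and suppose that $|E|>0$. Let $y\in(0,1)^m$ be a density point of $E$, and put $H=0$, $f=\mathbb 1_{Q\setminus E}$ and $p=2$. Then (15) holds, and (16) follows directly from (7). Step 3 gives the same contradiction. ∎

**Proof of Theorem 4.2.** We follow the scheme of Section 6.3 with $w=1$ and with generator
$$\tfrac12\Delta_{\partial K}-v\,\partial_h$$
on the collar. The Laplace–Beltrami operator is the sum of the squares of the tangential projections of the coordinate fields [12, Chapter 3]. This generator therefore has the form (2) with smooth $\sigma$, and (5) holds. While $h<\varepsilon_0$, the component $\xi$ is a Brownian motion on $\partial K$ and $\dot h=-v$.

**Step 1. The traps.** At step $j$, choose $\alpha<\alpha'<\beta'<\beta$ and put $\theta'=\frac{1-\beta'}{1-\alpha'}$. Set
$$P=\frac{\varepsilon^{1-\beta}}7,\qquad\ell=\varepsilon^{1-\alpha'},\qquad P'=\varepsilon^{1-\beta'},\qquad\rho=\begin{cases}\sqrt\ell,&m\ge2,\\ \ell/\sqrt{P'},&m=1.\end{cases}$$
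Define $R$ by $(\rho/R)^m=\ell/P'$. For small $\varepsilon$ we have $\varepsilon\le\rho<R/4$ and $R^2\le P'$.

Let $S$ be the union of the geodesic balls of radius $\rho$ centered at the points of a maximal $R$-separated subset of $\partial K$. Take a smooth $H$ with values in $[0,1]$, equal to $1$ on $S$, supported in the doubled balls, and with $|\nabla H|\le C/\rho$.

**Step 2. Time spent in the traps.** Summing (4) over the balls gives, uniformly in the starting point $y$,
$$c\Big(\frac\rho R\Big)^m\le\mathbb P_y(\xi_t\in S)\le C\Big(\frac\rho R\Big)^m\qquad\text{for }\frac{R^2}2\le t\le1,$$
and $\mathbb P_y(\xi_t\in S)\le C\min\{1,(\rho/\sqrt t)^m\}$ for $t\le R^2$. The integral of the last bound over $[0,R^2]$ is at most $C\rho^2\ln\frac1\varepsilon$ if $m\ge2$, and at most $C\rho R=C\ell$ if $m=1$. Hence $O:=\int_0^{P'}\mathbb 1_S(\xi_t)\,dt$ satisfies, for some $c_0>0$,
$$2c_0\ell\le\mathbb E_yO\le C\ell\ln\tfrac1\varepsilon.$$
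The Markov property gives $\mathbb E_yO^2\le2(\sup_{y'}\mathbb E_{y'}O)^2$. By the Paley–Zygmund inequality,
$$\mathbb P_y(O\ge c_0\ell)\ge c/\ln^2\tfrac1\varepsilon.$$

An interval of length $P$ contains at least $c\varepsilon^{\beta'-\beta}$ disjoint intervals of length $P'$. The probability of spending less than $c_0\ell$ in $S$ during it is therefore at most $\exp(-c\varepsilon^{\beta'-\beta}/\ln^2\frac1\varepsilon)$. Choose $\varepsilon=\varepsilon_j$ so small that the probability of this happening on some interval $[kP,(k+1)P]\subset[0,j]$ is at most $2^{-j}$. Define
$$\psi_j:=\frac2{c_0}\varepsilon^{\alpha'}\chi(h/\varepsilon)H(\xi).$$
By (a), its Hölder norm is at most $C\varepsilon^{\alpha'-\alpha}$.

**Step 3. Border avoidance and dimension.** If a solution first reaches the border at a finite time, then it stays in $\{h<\varepsilon_0\}$ from some rational time until then. It suffices to exclude this event for each rational time, which we take as the time origin. Continue $\xi$ as a Brownian motion on $\partial K$ for all later times.

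By the Borel–Cantelli lemma, almost surely and for all large $j$, $\xi$ spends time at least $c_0\ell$ in $S$ during every interval $[kP,(k+1)P]\subset[0,j]$. For large $j$, a passage from depth $3\varepsilon_j$ to depth $2\varepsilon_j$ within $[2\varepsilon_j,3\varepsilon_j]$ occurs before time $j$. It lasts longer than $2P$, so it contains such an interval. During that interval $h$ increases by at least $2\varepsilon_j-\frac37\varepsilon_j>\varepsilon_j$, which is impossible.

Finally, $\Pi_j$ is covered by $CR^{-m}=C\rho^{-d'}$ balls of radius $2\rho$, where $d'$ is $d_W$ with $\theta'$ in place of $\theta$. Take $(\alpha',\beta')$ sufficiently close to $(\alpha,\beta)$ at step $j$. Since $\rho\ge\varepsilon$, observation (b) gives $\dim G^\angle_\beta\le d_W$. Theorem 4.1 and the inclusion $G_\beta\subset G_\beta^\angle$ give both equalities. ∎

### 6.5 Proof for Section 5

**Proof of Theorem 5.1.** On any bounded time interval, the process remains in its initial mode with positive probability. Hence no solution of $\dot X=b_\gamma(X)$ issued from $\mathring K$ first meets the border in $V$.

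Shrink $V$ successively for the finitely many modes. We obtain a single chart in which each mode either has $v<0$ on the border, or has $v\ge0$ there and falls under (S) or (M). For modes of the first kind, $G_\beta(\gamma)$ contains the whole chart. For the others, Section 6.2 shows that all the sets $E_n$ are $d_{\beta/\alpha}$-thin. Lemma 6.1, applied to the countable family of these sets over all $n$ and all modes, concludes the proof. ∎
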